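# The Computational Complexity of Proximal Causal Learning for Continuous Treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal causal learning identifies a dose-response curve under unmeasured confounding through two bridge functions. Its statistical theory usually assumes that a min-max problem over these functions can be solved. We ask when the curve can be estimated efficiently by any algorithm. Throughout, the outcome and the dose density are bounded, and both bridges are bounded and Lipschitz in the dose on the range of interest.

First, let the bridges be $\ell_1$-bounded combinations of functions from two given classes. Without observed covariates, and under a mild nondegeneracy condition, we prove that polynomial-time estimation is possible **if and only if both classes are agnostically learnable**. Our estimator, which also allows covariates, uses only black-box supervised learners. It needs no policy estimate, closedness or bound on ill-posedness. Conversely, if noisy parity is hard, a single logistic neuron in one bridge makes estimation intractable, although polynomially many samples suffice.

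Second, we drop the function classes and supply the exact marginal densities and conditional samplers of the observed variables. Over finite proxies of arbitrary cardinality, with a fixed bound $B\ge3$ on the bridges, accuracy $\varepsilon$ then costs $\exp(\Theta(1/\varepsilon))$ queries in the worst case. This bound is unconditional.

## 1 Introduction

Estimating the effect of a dose from observational data is a common task in medicine, economics and public policy. Its main difficulty is that some causes of both the dose and the outcome go unrecorded.

Proximal causal learning (PCL) handles such confounders with a treatment-inducing proxy and an outcome-inducing proxy (Miao et al., 2018; Cui et al., 2024). Each proxy carries a bridge function, and either bridge identifies the effect. Wu et al. (2024) extended the resulting doubly robust (DR) estimator to continuous treatments by kernel smoothing. They singled out computation as an obstacle, and replaced one optimization per dose by a single min-max problem.

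However, it remains unclear whether this problem, or any substitute for it, can be solved efficiently with high-dimensional proxies. Without hidden confounding, one well-specified regression is enough to estimate the effect. This suggests three questions about PCL. Can supervised learning replace adversarial training? Is one tractable bridge class enough, as double robustness might suggest? Does the problem become easy once the policy function and all first-stage models are known?

We show that the first answer is yes, provided the learners tolerate arbitrary labels. The other two answers are no.

**Contributions.** Under the boundedness and smoothness conditions of Sec. 3, our results are as follows.

1. We give a DR estimator that runs in polynomial time whenever both bridge classes have efficient weak agnostic learners (Thm. 6.1).
2. For nondegenerate classes and no covariates, we prove the converse. This characterizes the tractable pairs of bridge classes (Thm. 6.3).
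3. With oracle access to the observed distribution and no bridge classes, we prove that the worst-case query complexity is $\exp(\Theta(1/\varepsilon))$ for each fixed bound $B\ge3$ (Thm. 6.5).
4. Under standard hardness assumptions, we obtain statistical-computational gaps for bridges with one neuron (Sec. 7).

## 2 Background

**Proximal learning with continuous treatments.** Kallus et al. (2021) showed that realizability of both bridges gives statistical guarantees without completeness. Bennett et al. (2023) developed inference under source conditions. Following Wu et al. (2024), Bozkurt et al. (2025) removed density ratio estimation for kernel classes, and Ham et al. (2026) studied debiased inference for the curve. We know of no earlier computational characterization of PCL.

**Solving for bridge functions.** Kernel classes admit closed-form solutions (Mastouri et al., 2021). The closest precedent for our algorithm is due to Dikkala et al. (2020). They solve an empirical min-max problem with exact regression and classification oracles when the critic class is convex. Our converse produces learners that are only weak and improper, meaning that their outputs may lie outside the class. To use such learners, we combine approximate projections (Kakade et al., 2009) with clipped boosting (Trevisan et al., 2009).

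**Hardness of learning.** Vadhan (2017) and Kothari and Livni (2018) turn tests against random labels into learners, and we use their hybrid argument. The equivalence of weak and strong agnostic learning is known (Kalai and Kanade, 2009; Feldman, 2010). What we add is the two-way reduction to causal estimation.

**Local access to linear systems.** Exponential query bounds are known for sparse linear systems and matrix functions (Andoni et al., 2019; Montanaro and Shao, 2024). We borrow the encoding of a circuit as a linear system from Harrow et al. (2009), and the use of random wiring from Childs et al. (2003). A causal model also needs valid probabilities, and our model needs both bridges bounded pointwise. We obtain these by planting a $\pm1$ solution before drawing the wiring.

## 3 Proximal Causal Inference

**Problem setup.** We observe i.i.d. copies of $(A,Z,W,X,Y)$. Here $A\in\mathbb R$ is the dose, $Z$ and $W$ are the treatment- and outcome-inducing proxies, and $X$ holds covariates. The confounder $U$ is hidden. The target is $\beta(a)=\mathbb E[Y(a)]$ for $a\in[0,1]$. The dose may also take values outside this range.

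**Assumption 3.1 (Consistency, positivity and latent ignorability).** We have $Y=Y(A)$ and $Y(a)\perp A\mid U,X$. The density $p(a\mid U,X)$ is positive for $a\in[0,1]$.

**Assumption 3.2 (Proxies).** We have $Y\perp Z\mid A,U,X$ and $W\perp(A,Z)\mid U,X$.

**Assumption 3.3 (Bounded bridges).** All outcomes lie in $[-1,1]$, and the density $p(a)$ of $A$ is at most $B$, where $B\ge1$. There are functions $h_0,q_0$, bounded by $B$ and $B$-Lipschitz in $a$, such that for every $a\in[0,1]$,
$$\mathbb E[h_0(a,W,X)\mid U,X]=\mathbb E[Y(a)\mid U,X],\qquad \mathbb E[q_0(a,Z,X)\mid A=a,U,X]=\frac1{p(a\mid U,X)}.$$

We fix versions of the conditional laws for which these assumptions hold at every $a\in[0,1]$. Conditioning on $(U,X)$ gives $\beta(a)=\mathbb E[h_0(a,W,X)]$ and, for all bounded $g$,
$$\mathbb E[Y-h_0(a,W,X)\mid A=a,Z,X]=0,\tag{1}$$
$$p(a)\,\mathbb E[q_0(a,Z,X)g(W,X)\mid A=a]=\mathbb E[g(W,X)].\tag{2}$$

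**Function classes.** A class $\mathcal F$ is indexed by a dimension $d$. It consists of $[-1,1]$-valued functions of an input $V$ of size $\mathrm{poly}(d)$, and it contains the constant $1$. It comes with a set of admissible laws for $V$, which may be all laws or just one. We write $\mathcal F^{(B)}$ for the finite sums $\sum_ic_if_i$ with $f_i\in\mathcal F$ and $\sum_i|c_i|\le B$.

Given classes $\mathcal H$ and $\mathcal Q$, the model $\mathcal P_{d,B}$ consists of the laws satisfying Assump. 3.1–3.3 for which

- $h_0(a,\cdot)\in\mathcal H^{(B)}$ and $q_0(a,\cdot)\in\mathcal Q^{(B)}$ for all $a\in[0,1]$;
- the laws of $(W,X)$ and $(Z,X)$ are admissible for $\mathcal H$ and $\mathcal Q$, respectively.

Algorithms are randomized and read real inputs to the precision they need. We suppress exponentially small rounding errors.

**Definition 3.4 (Agnostic learning).** A learner receives i.i.d. pairs $(V,R)$, where $V$ has an admissible law and the label $R\in[-1,1]$ is arbitrary. It returns a $[-1,1]$-valued function $\hat f$ that can be evaluated in polynomial time. Let $\mathrm{opt}=\sup_{f\in\mathcal F}|\mathbb E[Rf(V)]|$.

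- $\mathcal F$ is *agnostically learnable* if some learner achieves $\mathbb E[R\hat f(V)]\ge\mathrm{opt}-\gamma$.
- $\mathcal F$ is *weakly learnable* if some learner achieves $\mathbb E[R\hat f(V)]\ge\gamma'$ whenever $\mathrm{opt}\ge\gamma$, for an edge $\gamma'=1/\mathrm{poly}(d,1/\gamma)$.

In both cases the guarantee must hold with probability $1-\delta$, in time $\mathrm{poly}(d,1/\gamma,1/\delta)$, for all $\gamma,\delta\in(0,1)$.

For Boolean classes closed under negation, the first notion is ordinary improper agnostic learning.

**Definition 3.5 (Nondegeneracy).** A class is *nondegenerate* if there are a constant $c_0>0$ and, for each $d$, a pair $(S,V)$ such that

- $S$ is a uniform sign and $V$ has an admissible law;
- $V$ can be sampled given $S$ in time $\mathrm{poly}(d)$;
- $\mathbb E[Sg(V)]\ge c_0$ for some $g$ in the class.

This only asks that the class can detect one bit. For halfspaces on the uniform hypercube, take $S=V_1$.

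## 4 Proximal Estimation by Supervised Learning

In this section we view the kernel DR score as a game (Sec. 4.1) and estimate the value of that game (Sec. 4.2). All proofs are in Appx. A.

### 4.1 The Doubly Robust Game

Fix $a$ and an interval $I\subset[0,1]$ of length $b$ containing it. Let $K=\mathbb I(A\in I)/b$. For $h=h(W,X)$ and $q=q(Z,X)$, define
$$L(h,q)=\mathbb E[\,h+Kq\,(Y-h)\,].\tag{3}$$
This is the population score of Wu et al. (2024) with a box kernel. Write $h_*=h_0(a,\cdot)$ and $q_*=q_0(a,\cdot)$.

**Lemma 4.1.** Under Assump. 3.1–3.3, for all measurable $h,q$ bounded by $B$,
$$|L(h_*,q)-\beta(a)|\le3B^3b,\qquad|L(h,q_*)-\beta(a)|\le3B^3b.$$

**Remark 4.2.** Each bridge holds the payoff near $\beta(a)$ against every bounded opponent, including those outside its class. This is why improper learners can be used.

### 4.2 The Estimator

Let $h$ minimize $L$ and let $q$ maximize it. Starting from $h_1=q_1=0$, set
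$$h_{t+1}=\mathrm{Fit}_{\mathcal H}\big(h_t+\eta(Kq_t-1)\big),\qquad q_{t+1}=\mathrm{Fit}_{\mathcal Q}\big(q_t+\eta K(Y-h_t)\big).\tag{4}$$
The routine $\mathrm{Fit}$, given in Sec. 5, regresses its argument on $(W,X)$ or $(Z,X)$ using fresh data. After $N$ rounds, we use one more sample to compute
$$\hat\beta(a)=\mathbb E_n\Big[\frac1N\sum_{t=1}^N\{h_t+Kq_t(Y-h_t)\}\Big].\tag{5}$$
The iterates need not converge to the bridges.

## 5 Nuisance Function Updates

The next lemma supplies the only property of a projection that Eq. 4 needs. Expectations are over a new observation, with fitted functions held fixed.

**Lemma 5.1.** Let $\mathcal F$ be weakly learnable and let $\xi\in(0,1]$. Suppose we can sample $(V,G)$, where $V$ has an admissible law and $|G|\le2B$. In time $\mathrm{poly}(d,B,1/\xi,1/\delta)$ we can compute a function $s=\mathrm{Fit}_{\mathcal F}(G)$ with $|s|\le B$ such that, with probability $1-\delta$,
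$$\mathbb E(s(V)-f(V))^2\le\mathbb E(G-f(V))^2+\xi\qquad\text{for all }f\in\mathcal F^{(B)}.$$

**Lemma 5.2.** Let $\rho\in(0,1]$ and $\Gamma\ge1$. Set $\eta=\rho/(2\Gamma^2)$, $\xi=\eta\rho/2$ and $N=\lceil B^2/(\eta\rho)\rceil$. Let $s_1=0$ and $s_{t+1}=\mathrm{Fit}_{\mathcal F}(s_t+\eta G_t)$, where the variables $G_t$ may be chosen adaptively and $|G_t|\le\Gamma$. If all calls succeed, then
$$\frac1N\sum_{t=1}^N\mathbb E[G_t(f-s_t)]\le\rho\qquad\text{for all }f\in\mathcal F^{(B)}.$$

**Remark 5.3.** Take $B=\Gamma=1$ and $G_t=R$. The average of the $s_t$ then has correlation at least $\mathrm{opt}-\rho$ with $R$. Hence weak learnability implies agnostic learnability. The reverse implication is immediate.

## 6 Theoretical Results

We first give the guarantee for Eq. 5 and then its converse. We end with the setting in which the observed distribution is supplied.

**Theorem 6.1.** Suppose $\mathcal H$ and $\mathcal Q$ are weakly learnable. For every law in $\mathcal P_{d,B}$, every $a\in[0,1]$ and every $\varepsilon\in(0,1)$, the estimator in Eq. 5 satisfies $|\hat\beta(a)-\beta(a)|\le\varepsilon$ with probability at least $2/3$. It uses $\mathrm{poly}(d,B,1/\varepsilon)$ time and samples.

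**Remark 6.2.** The curve $\beta$ is $B$-Lipschitz. Taking medians of repeated runs on a grid therefore gives uniform accuracy on $[0,1]$ at polynomial cost.

For the converse, call a law in $\mathcal P_{d,B}$ *simple* if it has three properties:

- $U$ and $Y$ are binary, $A$ is uniform on $[0,1]$, and $1/2\le p(a\mid U)\le3/2$;
- both proxies are complete for $U$ at every dose;
- each bridge has the form $c(a)+c'(a)f$, with $c,c'$ analytic and $f$ one member of its class.

**Theorem 6.3 (Characterization).** Suppose there are no covariates and $\mathcal H,\mathcal Q$ are nondegenerate. With success probability $2/3$ in (i) and (ii), the following are equivalent.

(i) Over $\mathcal P_{d,B}$, any $\beta(a)$ can be estimated to accuracy $\varepsilon$ in time $\mathrm{poly}(d,B,1/\varepsilon)$.

(ii) Over the simple laws in $\mathcal P_{d,B}$, the value $\beta(3/4)$ can be estimated to accuracy $1/12$ in time $\mathrm{poly}(d,B)$.

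(iii) Both $\mathcal H$ and $\mathcal Q$ are agnostically learnable.

**Remark 6.4.** Knowing either bridge is enough to estimate the effect. Yet hardness of either class blocks efficient estimation, however simple the other class is. Moreover, both bridges are correctly specified here, and the problem is still as hard as learning under arbitrary misspecification.

One might attribute this hardness to the difficulty of fitting the observed distribution. To examine this, we remove that task, along with the function classes.

A call to the *distribution oracle* assigns values to any subset, possibly empty, of the five variables $A,Z,W,X,Y$. The oracle returns their exact marginal density at those values. If the density is positive, it also returns an independent draw of the remaining variables from their conditional law. It thus supplies the policy function and the conditional law of each proxy given the other.

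Consider all laws satisfying Assump. 3.1–3.3 in which $Z,W,X,Y$ take values in known finite sets of arbitrary size. Let $\mathsf Q_B(\varepsilon)$ be the smallest number of calls that suffices, for all such laws, to estimate $\beta(a)$ within $\varepsilon$ with probability $2/3$.

**Theorem 6.5 (Cost with a known distribution).** There are absolute constants $c,C,\varepsilon_0>0$ such that, for all $a\in[0,1]$, $B\ge3$ and $\varepsilon\le\varepsilon_0$,
$$\exp(c/\varepsilon)\le\mathsf Q_B(\varepsilon)\le\exp(CB^3/\varepsilon).$$
The lower bound holds even if both proxies are complete for $U$ at every dose in $[0,1]$.

**Remark 6.6.** Without hidden confounding, one draws $X$, then draws $Y$ given $(A=a,X)$, and averages. This takes $O(\varepsilon^{-2})$ calls. Thm. 6.5 shows that proximal adjustment has no comparable Monte Carlo formula. No complexity assumption is involved.

## 7 Examples

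We apply the characterization to two parametric bridge classes. In both, one proxy lies in $\{\pm1\}^d$. The other is a single sign, whose class contains only the constant and the identity. Either proxy may be the high-dimensional one, and there are no covariates.

### 7.1 One Logistic Neuron

The *noisy parity assumption* concerns uniform $V\in\{\pm1\}^d$ with label $\prod_{i\in J}V_i$, flipped with probability $1/10$. It states that no polynomial-time algorithm distinguishes such samples from randomly labeled ones, with constant advantage, for every nonempty $J$.

**Corollary 7.1.** Let the high-dimensional proxy be uniform. Let its class consist of $1$ and the functions $\tanh(\theta_0+\theta^\top v)$ with $|\theta_0|+\|\theta\|_1\le d\log(4d)$. Under the noisy parity assumption, no $\mathrm{poly}(d,B)$-time algorithm estimates $\beta(3/4)$ within $1/12$ over the simple laws.

By contrast, well-specified regression on such a neuron takes polynomial time (Kakade et al., 2011).

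### 7.2 One Threshold with Strong Proxies

**Corollary 7.2.** Let the class of the high-dimensional proxy be all halfspaces, with all laws admissible. There is an absolute constant $B_0$ with the following property. Suppose $\beta(3/4)$ can be estimated within $1/12$ over the simple laws in $\mathcal P_{d,B_0}$ in time $\mathrm{poly}(d)$. Then, whenever some halfspace has classification error at most $1/4$, a classifier with error at most $1/2-1/\mathrm{poly}(d)$ can be found in polynomial time.

Daniely (2016) proves that this last task is impossible under his assumption on refuting random $K$-XOR formulas. Under that assumption, hardness persists with bridges of constant size.

**Remark 7.3.** Both classes have VC-subgraph dimension $O(d)$. Using empirical risk minimization as the learner in Thm. 6.1 shows that polynomially many samples suffice, so the obstacle is computational. When $W$ is the single sign, all hard instances have the same policy function $p(a\mid w)=1+(a-\frac12)w/2$. Knowing it does not help.

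## 8 Conclusion

For bounded, dose-Lipschitz bridges from nondegenerate classes, and without covariates, efficient proximal estimation is equivalent to efficient agnostic learning of both classes. Supervised learners can then replace the min-max step. Without structure on the bridges, even oracle access to the observed distribution leaves a cost exponential in $1/\varepsilon$.

**Limitations and future work.** The lower bounds are worst-case, and we report no experiments. We have not optimized the polynomial in Thm. 6.1, so it does not give the $n^{-4/5}$ mean squared error of kernel regression. With covariates we prove only sufficiency. In Thm. 6.5 the oracle treats each proxy as one variable, and the hard instances place half of the doses outside $[0,1]$, where no treatment bridge is required. The sharp dependence on $B$ remains open.

## Appendix A: Proofs and Derivations

### A.1 Proof of Lemma 4.1

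Note that $\mathbb EK\le B$. By Eq. 1,
$$L(h_*,q)-\beta(a)=\mathbb E[Kq\,\{h_0(A,W,X)-h_*\}],$$
which is at most $B^3b$ in absolute value.

In $L(h,q_*)$, replace $q_*$ by $q_0(A,Z,X)$. This changes the value by at most $B\cdot Bb\cdot(1+B)\le2B^3b$. By Eq. 1 and Eq. 2, the new value is
$$\mathbb Eh+\frac1b\int_I\{\beta(a')-\mathbb Eh\}\,da'=\frac1b\int_I\beta(a')\,da'.$$
This is within $Bb$ of $\beta(a)$. ∎

### A.2 Proofs of Lemmas 5.1 and 5.2

*Lemma 5.1.* Let $\gamma=\xi/(32B^2)$, and let $\gamma'$ be the edge of the weak learner at this level. We may assume $\gamma'\le\gamma$. Start with $F=0$ and repeat the following steps on fresh data.

1. Run the weak learner with label $R=(G-F(V))/(4B)$.
2. Form two candidates: its output and $-F/(2B)$. Estimate the correlation of each with $R$ to within $\gamma'/4$.
3. If a candidate $g$ has estimate at least $3\gamma'/4$, replace $F$ by $F+2B\gamma'g$, clipped to $[-2B,2B]$. Otherwise stop.

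Assume that all learner calls and estimates succeed. An accepted candidate has $\mathbb E[Rg]\ge\gamma'/2$. Since $|G|\le2B$, clipping cannot increase $\mathbb E(G-F)^2$. Each update therefore lowers this quantity by at least
$$2\cdot2B\gamma'\cdot4B\cdot\frac{\gamma'}2-4B^2\gamma'^2=4B^2\gamma'^2.$$
It starts at no more than $4B^2$, so there are at most $\gamma'^{-2}$ updates. We cap the loop accordingly and divide the failure probability $\delta$ among its steps. The final $F$ is evaluated by replaying the updates, which takes polynomial time.

At termination both candidates have correlation below $\gamma'$. The guarantee of the weak learner then forces $\sup_{f\in\mathcal F}|\mathbb E[Rf]|<\gamma$. Hence, for $f\in\mathcal F^{(B)}$,
$$|\mathbb E[(G-F)f]|\le4B^2\gamma=\xi/8.$$
The second candidate gives $\mathbb E[(G-F)F]\ge-8B^2\gamma=-\xi/4$. Therefore
$$\mathbb E(G-f)^2\ge\mathbb E(F-f)^2+2\mathbb E[(G-F)(F-f)]\ge\mathbb E(F-f)^2-\xi.$$
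Return $F$ clipped to $[-B,B]$. This does not increase the distance to $f$, because $|f|\le B$. ∎

*Lemma 5.2.* We have $|s_t+\eta G_t|\le2B$, so Lemma 5.1 gives
$$\|s_{t+1}-f\|_2^2\le\|s_t-f\|_2^2-2\eta\,\mathbb E[G_t(f-s_t)]+\eta^2\Gamma^2+\xi.$$
Summing over $t$ bounds the required average by
$$\frac{B^2}{2\eta N}+\frac{\eta\Gamma^2}2+\frac\xi{2\eta}\le\frac\rho2+\frac\rho4+\frac\rho4.\qquad∎$$

### A.3 Proof of Theorem 6.1

Take $b=\varepsilon/(12B^3)$, $\Gamma=2B/b$ and $\rho=\varepsilon/4$. Choose $\eta,\xi,N$ as in Lemma 5.2, and give each call to $\mathrm{Fit}$ failure probability $1/(12N)$. Both $Kq_t-1$ and $K(Y-h_t)$ are bounded by $\Gamma$. Moreover,
$$L(h_t,q_t)-L(h_*,q_t)=\mathbb E[(Kq_t-1)(h_*-h_t)],$$
$$L(h_t,q_*)-L(h_t,q_t)=\mathbb E[K(Y-h_t)(q_*-q_t)].$$
Let $\bar L=N^{-1}\sum_tL(h_t,q_t)$. By Lemma 5.2, with probability at least $5/6$,
$$\frac1N\sum_tL(h_t,q_*)-\frac\varepsilon4\le\bar L\le\frac1N\sum_tL(h_*,q_t)+\frac\varepsilon4.$$
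Lemma 4.1 now gives $|\bar L-\beta(a)|\le\varepsilon/2$.

The variable averaged in Eq. 5 has mean $\bar L$ and is bounded by $B(1+\Gamma)$. By Hoeffding's inequality, polynomially many observations estimate $\bar L$ within $\varepsilon/2$ with probability $5/6$. Each iterate is built from scratch by $\mathrm{Fit}$, so evaluation costs do not compound across rounds. ∎

### A.4 Proof of Theorem 6.3

Thm. 6.1 gives (iii)⇒(i), and (i)⇒(ii) is immediate. By Remark 5.3, the next proposition gives (ii)⇒(iii).

**Proposition A.1.** There is an absolute constant $C_0$ with the following property. Let $\gamma\in(0,1)$ and $B=C_0/\min(\gamma,c_0)$, where $c_0$ is a nondegeneracy constant for both classes. Suppose an estimator solves problem (ii) for this $B$ within $n$ steps. Put $\tau=\min\{\gamma/2,1/(12n)\}$. Then each class has a $\pm1$-valued weak learner at level $\gamma$, with edge $\tau/2$ and running time $\mathrm{poly}(n,d,1/\gamma,\log(1/\delta))$.

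*Proof.* Let $\mathcal F$ be either class and let $\mathcal F'$ be the other.

**Step 1: two causal explanations of one law.** Write $x=a-\frac12$. Consider the density
$$p(a,s,y)=\tfrac14(1+xy)(1+sy/2),\qquad a\in[0,1],\quad s,y\in\{\pm1\}.\tag{6}$$
With $U$ a uniform sign, both of the following causal models produce Eq. 6.

- *Model 1.* Let $p(a\mid u)=1+xu$ and $Y(a)=U$. Draw the sign $S$ with mean $U/2$, independently of $A$ given $U$. Then $\beta\equiv0$.
- *Model 0.* Let $S=U$ and $p(a\mid u)=1+xu/2$. Let $Y(a)$ be a sign with mean $(x+U/2)/(1+xU/2)$, generated from independent noise. Then $\beta(a)=3x/(4-x^2)$, so $\beta(3/4)=4/21$.

Both models can be sampled exactly given $U$. Indeed, $U$ equals $Y$ or $S$, and these two signs agree with probability $3/4$. Given both, $A$ has density $1+xY$. This is an equal mixture of a uniform variable and the maximum (if $Y=1$) or minimum (if $Y=-1$) of two uniform variables.

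**Step 2: attaching the proxies.** Suppose $(V,U)$ has an admissible input law, a uniform label $U$, and $|\mathbb E[Uf(V)]|\ge\gamma/4$ for some $f\in\mathcal F$. Generate $(A,S,Y)$ from $U$ by either model. Then draw $V'$ given $S$ from the sampler of Def. 3.5 for $\mathcal F'$, with associated function $g$. Use $V$ as the proxy belonging to $\mathcal F$, and $V'$ as the other proxy.

Given $U$, the blocks $V$, $V'$ and $(A,Y)$ are independent. So Assump. 3.1 and 3.2 hold whichever class is $\mathcal F$.

Since $U$ is binary, $\mathbb E[f(V)\mid U]=m+\kappa U$ with $|m|\le1$ and $|\kappa|\ge\gamma/4$. Thus $(f-m)/\kappa$ has conditional mean $U$ given $(U,A)$. The same construction applies to $g(V')$, with $|\kappa|\ge c_0/2$. Call the resulting functions $t_W$ and $t_Z$, according to their proxy.

Write $\mathbb E[Y(a)\mid U]=\mu_0(a)+\mu_1(a)U$ and $1/p(a\mid U)=\nu_0(a)+\nu_1(a)U$. The four coefficients are fixed analytic functions on $[0,1]$. Then
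$$h_0=\mu_0(a)+\mu_1(a)t_W,\qquad q_0=\nu_0(a)+\nu_1(a)t_Z$$
are bridges. For a large absolute $C_0$, their coefficient sums and Lipschitz constants are at most $B$.

For completeness, suppose $\mathbb E[\psi(U)\mid W,A=a]=0$. Multiplying by $1$ and by $t_W$ gives $\mathbb E[\psi(U)\mid A=a]=\mathbb E[U\psi(U)\mid A=a]=0$, so $\psi=0$. The same holds for $Z$. Both laws are therefore simple members of $\mathcal P_{d,B}$.

**Step 3: a test against random labels.** Define a test $\mathcal T$ on $n$ examples with sign labels. It chooses one of the two models uniformly, treats the labels as $U$, and generates data as in Step 2. It runs the estimator for at most $n$ steps and guesses Model 0 if the answer exceeds $2/21$, and Model 1 otherwise. It outputs $1$ if the guess is right and $0$ otherwise.

Under the hypothesis of Step 2, $\Pr(\mathcal T=1)\ge2/3$, because $1/12<2/21$. If the labels are uniform and independent of the inputs, Eq. 6 shows that the generated data have the same law in both models. In that case $\Pr(\mathcal T=1)=1/2$.

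**Step 4: from the test to a learner.** Let $(V,R)$ have $\mathrm{opt}\ge\gamma$. By unbiased random rounding, we may assume $R\in\{\pm1\}$. If $|\mathbb ER|>\tau$, one of the constants $\pm1$ has correlation above $\tau$.

Otherwise, randomly flipping some majority labels gives a uniform sign $U$ with $\Pr(U\ne R)\le\tau/2$. Each correlation changes by at most $\tau\le\gamma/2$, so $(V,U)$ satisfies the hypothesis of Step 2. On the original examples, $\mathcal T$ therefore outputs $1$ with probability at least $2/3-n\tau/2\ge5/8$.

Let $p_i$ be this probability when the first $i$ labels are genuine and the others are independent uniform signs. Then $p_n-p_0\ge1/8$. Choose $i\in\{1,\dots,n\}$ and a sign $e$ uniformly. Draw and fix the coins of $\mathcal T$ and all examples except the $i$th, with genuine labels exactly in the positions before $i$. Write $\mathcal T(v,u)$ for the output with $(v,u)$ in position $i$, and set
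$$\hat f(v)=e\,\{2\mathcal T(v,e)-1\}.$$
Given $i$, the expected correlation of $\hat f$ with $R$ is
$$\mathbb E[\mathcal T(V,R)-\mathcal T(V,-R)]=2(p_i-p_{i-1}).$$
Its average over $i$ is at least $1/(4n)$. Correlations are at most $1$, so with probability at least $1/(8n)$ the function $\hat f$ has correlation at least $1/(8n)\ge\tau$.

Draw $O(n\log(2/\delta))$ such functions and add the two constants. Estimate all their correlations within $\tau/4$ on fresh data, and return the best. With probability $1-\delta$, its correlation is at least $\tau/2$. ∎

### A.5 Proofs of Corollaries 7.1 and 7.2

All the classes involved are nondegenerate, with $S$ equal to the first coordinate.

For Cor. 7.1 we use the link between parities and thresholds, as in Kalai et al. (2008). Let $k=|J|$, let $t(v)$ count the coordinates in $J$ equal to $-1$, and let $\chi=(-1)^t$. Then
$$\chi=\text{constant}+\sum_{j=1}^k(-1)^j\operatorname{sign}(t-j+\tfrac12).$$
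Multiply by $\chi$ and take expectations. Since $\mathbb E\chi=0$, one threshold has absolute correlation at least $1/d$ with $\chi$.

The neuron $\tanh\{\log(4d)(t-j+\frac12)\}$ meets the weight bound and is uniformly within $1/(2d)$ of that threshold. Hence $\mathrm{opt}\ge2/(5d)$ for noisy parity labels. By Prop. A.1, an efficient estimator would produce a hypothesis with correlation $1/\mathrm{poly}(d)$. Under random labels every hypothesis has correlation zero, so a fresh sample distinguishes the two cases.

Cor. 7.2 is Prop. A.1 with $\gamma=1/2$ and $c_0=1$. ∎

### A.6 Proof of Theorem 6.5: Upper Bound

Work under the law given $A=a$. Let $Th=\mathbb E[h(W,X)\mid Z,X,A=a]$, a contraction between $L^2$ spaces. Put $\tilde q=p(a)q_*$ and $r=p(a)/p(a\mid W,X)$. By Eq. 2, $r=T^*\tilde q$. Hence $|r|\le B^2$ and $\beta(a)=\langle r,h_*\rangle$.

For $k\ge1$, let $c_k=\langle r,(T^*T)^kh_*\rangle$. Draw $(W_1,X)$ given $A=a$. Holding $X$ and $a$ fixed, use the oracle to draw the chain
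$$W_1\to Z_1\to W_2\to\dots\to W_k\to Z_k\to Y.$$
By Eq. 1, $r(W_1,X)Y$ has mean $c_k$. It is bounded by $B^2$ and costs $O(k)$ calls.

Let $m$ be the least odd integer with $m\ge2B^3/\varepsilon$, and let $C_m$ be the Chebyshev polynomial of degree $m$. Since $|C_m'(0)|=m$, the polynomial
$$\frac{C_m(x)}{C_m'(0)}=x\Big(1-\sum_{k=1}^{(m-1)/2}w_kx^{2k}\Big)$$
is bounded by $1/m$ on $[-1,1]$. The three-term recurrence gives $\sum_k|w_k|\le3^m$. By the singular value decomposition of $T$,
$$\Big|\beta(a)-\sum_kw_kc_k\Big|=\Big|\Big\langle\tilde q,\,T\Big(\mathrm{Id}-\sum_kw_k(T^*T)^k\Big)h_*\Big\rangle\Big|\le\frac{B^3}m\le\frac\varepsilon2.$$
Estimate each $c_k$ from $\lceil16\cdot9^mB^4/\varepsilon^2\rceil$ draws. The weighted sum then has standard deviation at most $\varepsilon/4$, and Chebyshev's inequality finishes the proof. ∎

### A.7 Proof of Theorem 6.5: Lower Bound

We build a network that carries signs from a left boundary to a right boundary. The sign of the causal effect records whether the two boundaries agree. We then show that checking this requires exponentially many probes.

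Assume $\varepsilon\le1/70$. Let $D=\lfloor1/(10\varepsilon)\rfloor\ge7$ and $m=2D$.

**Step 1: a planted network.** Let $M=\frac12\mathbf 1\mathbf 1^\top-\mathrm{Id}_4$. This matrix is orthogonal, with entries $\pm\frac12$. A *pattern* is a pair $(x,Mx)$, where $x\in\{\pm1\}^4$ has product $+1$. There are eight patterns. For constant $x$ we have $Mx=x$, and for the other six we have $Mx=-x$. So every entry of a pattern is a sign.

The set of patterns is closed under negation. For a uniform pattern, $\mathbb E[xx^\top]=\mathrm{Id}_4$. Hence its eight entries have mean zero, and distinct entries have absolute correlation at most $1/2$.

Take $m$ layers of $8n$ gates. Each gate has four input ports and four output ports. In each layer, assign patterns uniformly at random, with each pattern used exactly $n$ times. For each $j<m$, port number $k$ and sign $v$, uniformly match the $4n$ gates in layer $j$ whose $k$th output is $v$ with the $4n$ gates in layer $j+1$ whose $k$th input is $v$.

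Each matched pair of ports is joined by a wire. The inputs of the first layer and the outputs of the last layer are boundary wires. This gives wire layers $0,\dots,m$ of equal size. We name a wire by the gate and port it leaves, or in layer $0$ by those it enters.

Every wire $e$ carries a sign $f(e)$. At each gate, with input wires $e$ and output wires $e'$,
$$f(e')=\sum_eM_{e'e}f(e),\qquad f(e)=\sum_{e'}M_{e'e}f(e').\tag{7}$$

**Step 2: the causal model.** Fix $\sigma\in\{\pm1\}$. There are no covariates. Let $\mathcal U$ be the set of pairs $u=(e,s)$ of a wire and a sign. Set
$$\Pr(U=u,\,Z=u)=\frac1{2|\mathcal U|},\qquad\Pr(U=u,\,Z=\bot)=\frac{1+sf(e)/2}{2|\mathcal U|}.$$
Given $Z$, the dose is uniform on $[0,1]$ if $Z\ne\bot$, and uniform on $(1,2]$ otherwise. Given $U=(e,s)$, draw $W$ independently as follows.

- With probability $1/3$, let $W=(e,s)$.
- If $e$ is not in layer $m$, let $W=(e',-s\operatorname{sign}M_{e'e})$ with probability $1/6$ for each output $e'$ of the gate that $e$ enters.
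- If $e$ is in layer $m$, let $W=*$ with probability $2/3$.

For $a\in[0,1]$, let $Y(a)$ be a sign with mean $\mu(U)=\sigma sf(e)\,\mathbb I(e\text{ is in layer }m)$. For $a>1$, let it be a uniform sign. In both cases its noise is independent of everything else.

For $a\in[0,1]$, define
$$h_0(a,(e,s))=3\sigma sf(e),\quad h_0(a,*)=0,\qquad q_0(a,(e,s))=2+sf(e)/2,\quad q_0(a,\bot)=2.$$
The second identity in Eq. 7 gives $\mathbb E[h_0\mid U]=\mu(U)$. At these doses $Z=U$, and $q_0=1/p(a\mid U)$. So Assump. 3.1–3.3 hold with $B=3$.

Both proxies are complete at these doses, because $Z=U$ and the channel from $U$ to $W$ is triangular by layers with nonzero diagonal. Finally,
$$\beta(a)=\mathbb E\mu(U)=\frac\sigma{4(m+1)}.$$
Since $4(m+1)\varepsilon<1$, an estimate within $\varepsilon$ reveals $\sigma$.

**Step 3: oracle calls are local.** A *probe* names a gate and one of its ports. At an inner port it returns the gate at the other end of the wire. At a boundary port it returns $f(e)$ in layer $0$, and $\sigma f(e)$ in layer $m$. We claim that five probes simulate one oracle call.

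Let $P$ be the observed law, and let $P_0$ be the law obtained by replacing $f$ with $0$ in Step 2. By the first identity in Eq. 7, on the event $Z=\bot$ the contribution of $f$ to the law of $W$ cancels in layers $1,\dots,m$. It cancels at $*$ by symmetry in $s$. Hence $dP/dP_0=1+\varphi$, where
$$\varphi=\begin{cases}ys\,\sigma f(e),&z=(e,s)\text{ with }e\text{ in layer }m,\\ sf(e)/2,&z=\bot\text{ and }w=(e,s)\text{ with }e\text{ in layer }0,\\0,&\text{otherwise.}\end{cases}$$

If a call fixes $Z\in\mathcal U$, one probe determines all compatible values and their densities. If it fixes $W\in\mathcal U$, it suffices to probe the four inputs of the gate that this wire leaves, if there is one, and at most one boundary value.

In every other case, the conditioning is invariant under the map $\iota$ that negates $s$ in both $Z$ and $W$. This map preserves $P_0$ and negates $\varphi$. The requested density therefore equals its value under $P_0$, which does not depend on the wiring. To sample, draw $o$ from the conditional law under $P_0$ and evaluate $\varphi(o)$, using at most two probes. Return $o$ with probability $(1+\varphi(o))/2$, and $\iota o$ otherwise. This proves the claim.

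**Step 4: reduction to a forest.** Let $\sigma$ be uniform, and consider an algorithm making at most $t\le(4/3)^{D/13}$ probes. We may assume it never makes a probe whose answer it already knows.

Condition on its history and on the patterns of the at most $2t$ gates named so far. The remaining patterns are uniformly assigned to the unnamed gates, and the remaining matchings are uniform. Thus, up to total variation $O(t/N_0)$ per probe, where $N_0=n$, the following rules hold.

- A gate newly named by the algorithm has a uniform pattern.
- A probe of an inner port reaches a uniformly chosen unnamed gate of the adjacent layer. Its pattern is uniform among the four that agree on the shared wire.

At a total cost of $O(t^2/n)$, we may use these rules exactly. The explored gates then form a forest.

Fix the algorithm's coins and the random choice of names. A transcript determines a forest $\mathsf F$ and a list of boundary answers. Summing the probabilities of the steps over the hidden patterns, its probability is
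$$\Pi_\sigma(\mathsf F)=\mathbb E\Big[\prod_{\text{edges }e}(1+x_ex_e')\cdot\mathbb I(\text{all boundary answers match under }\sigma)\Big].\tag{8}$$
Here the gates have independent uniform patterns, and $x_e,x_e'$ are the values at the two ports joined by $e$.

**Step 5: distant answers give little information.** Consider a tree whose weight in Eq. 8 is positive, and normalize the integrand to a probability law on patterns. Take a port with no edge or answer attached, and let $\lambda$ be the mean of its value. Suppose the tree has $\ell$ answers, and every path from this port to an answered port passes through at least $k$ gates. We claim that
$$|\lambda|\le\ell^6(3/4)^k.\tag{9}$$

If $\ell=0$, then $\lambda=0$ by symmetry. If $\ell\ge1$ and $k=0$, the bound is trivial. We proceed by induction on $k$.

Let $x_0$ be the value at the port, and let $x_1,\dots,x_7$ be the other values at its gate. The pattern at this gate has law proportional to $\prod_{i=1}^7(1+\lambda_ix_i)$. Here $\lambda_i=0$ at an unused port and $\lambda_i=\pm1$ at an answered port. Otherwise $\lambda_i$ is the corresponding mean in the attached subtree. If branch $i$ holds $\ell_i$ answers, then $|\lambda_i|\le\ell_i^6(3/4)^{k-1}$ in each case. Order the branches so that $\ell_1$ is largest.

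Put $\zeta=\sum_{i\ge2}|\lambda_i|$. We first show that
$$|\lambda|\le|\lambda_1|/2+8\zeta.$$
This is trivial if $\zeta>1/8$, so assume $\zeta\le1/8$. Tilting the uniform pattern by $1+\lambda_1x_1$ gives $x_0$ a mean of absolute value at most $|\lambda_1|/2$. The other factors multiply to $1+\Delta$ with $|\Delta|\le e^\zeta-1\le2\zeta$. They shift that mean by at most $4\zeta/(1-2\zeta)\le8\zeta$, as required.

For $i\ge2$ we have $\ell_i\le\ell/2$, so $\sum_{i\ge2}\ell_i^6\le\ell^6/32$. Therefore
$$|\lambda|\le\Big(\frac12+\frac8{32}\Big)\ell^6(3/4)^{k-1},$$
which proves Eq. 9.

**Step 6: cutting the middle layer.** Remove from $\mathsf F$ all edges in wire layer $D$, and call the result $\mathsf F_0$. Each component of $\mathsf F_0$ lies entirely in one half of the network. Negating all patterns in the right half shows that $\Pi_+(\mathsf F_0)=\Pi_-(\mathsf F_0)$. If this common value is zero, then so are both $\Pi_\pm(\mathsf F)$.

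Otherwise restore the edges one at a time. Each joins two separate trees, so it multiplies the weight by $1+\lambda\lambda'$, where $\lambda,\lambda'$ are the means at its two ports. Every boundary port is at least $D$ gates away. By Eq. 9, $|\lambda\lambda'|\le t^{12}(3/4)^{2D}<1$, so the weight stays positive.

At most $t$ edges are restored, and $t^{13}(3/4)^{2D}\le\kappa:=(3/4)^D$. Hence, for both signs,
$$1-\kappa\le\frac{\Pi_\sigma(\mathsf F)}{\Pi_\sigma(\mathsf F_0)}\le e^\kappa.$$
It follows that $\Pi_-(\mathsf F)\ge(1-2\kappa)\Pi_+(\mathsf F)$ for every transcript. The two transcript laws are thus within $2\kappa$ in total variation.

The algorithm therefore finds $\sigma$ with probability at most $1/2+(3/4)^7+O(t^2/n)$, which is below $2/3$ for large $n$. This is an average over networks and signs, so the algorithm fails the required guarantee on at least one of the models. By Step 3,
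$$\mathsf Q_B(\varepsilon)>\tfrac15(4/3)^{D/13},$$
which is at least $\exp(c/\varepsilon)$ for small $\varepsilon$. ∎
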